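# Embedding the Ulam metric into ℓ_p: tight bounds for 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ulam metric is the edit distance on strings of $n$ distinct characters. Charikar and Krauthgamer embedded it into $\ell_1$ with distortion $O(\log n)$. For Euclidean space their theorem yields distortion $O(\sqrt{n\log n})$, and they observed a lower bound of $\Omega(\sqrt n)$. We show that neither bound is tight: the optimal distortion is $\Theta(\sqrt{n\log\log n})$. More generally, for every fixed $1<p<\infty$, the optimal distortion into $\ell_p$ is $\Theta(n^{1-1/q}(\log\log n)^{1/q})$, where $q=\min\{p,2\}$.

For $1<p\le2$ we also give a sharp convergence test for how much a Lipschitz map into $\ell_p$ must shrink distances when the permutations have unbounded length. Finally, we embed edit distance on arbitrary strings of length $n$ into $\ell_2$ with distortion $\sqrt n\cdot 2^{O((\log\log n)^2)}$.

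**Key words and phrases:** edit distance, Ulam metric, metric embedding, Euclidean distortion, Poincaré inequality, compression

## 1 Introduction

The *edit distance* $\mathrm{ED}(x,y)$ counts the insertions, deletions and substitutions needed to turn a string $x$ into a string $y$. It differs from Hamming distance in that one operation can shift many characters. Embeddings into normed spaces measure the cost of this difference: we ask how much more distortion edit distance requires than the Hamming cube does. We answer this question, up to constant factors, for strings without repeated characters and for every fixed $\ell_p$ with $1<p<\infty$.

**The Ulam metric.** As in [6], a *permutation* is a string over an alphabet $\Sigma$ in which no character repeats. The *Ulam metric* of dimension $n$ is $(\mathcal P_n,\mathrm{ED})$, where $\mathcal P_n$ is the set of permutations of length $n$ and $|\Sigma|\ge n$.

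**Embeddings.** A map $f$ into $\ell_p$ has *distortion* at most $D$ if, after rescaling,
$$\mathrm{ED}(x,y)/D\le\|f(x)-f(y)\|_p\le \mathrm{ED}(x,y)\qquad\text{for all }x,y.$$
Throughout, $q=\min\{p,2\}$.

Charikar and Krauthgamer [6] embedded the Ulam metric into $\ell_1$ with distortion $O(\log n)$. The $q$th root of a finite $\ell_1$ metric embeds isometrically into $\ell_p$, so their result gives distortion $O(n^{1-1/q}(\log n)^{1/q})$ into $\ell_p$. They also noted that $\mathcal P_n$ contains a cube of dimension $\lfloor n/2\rfloor$. Enflo's theorem [9] and its standard extension to $\ell_p$ then give a lower bound of $\Omega(n^{1-1/q})$. To our knowledge, neither bound has been improved for any $1<p<\infty$.

### 1.1 Results

Our main result is that, for every fixed $1<p<\infty$, the least distortion of the $n$-dimensional Ulam metric in $\ell_p$ is
$$\Theta\big(n^{1-1/q}(\log\log n)^{1/q}\big).$$
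The embedding appears in Section 2 and the lower bound in Section 3. Thus, once $p>1$, the $\log n$ inherited from [6] can be replaced by $\log\log n$, and by nothing smaller. The constants depend on $p$, and we make no claim about $p=1$.

**Techniques.** Like the embedding of [6], ours records the offset between each pair of characters. One deletion changes about $L^2$ offsets of size at most $L$, each by one. If we give these offsets weight $1/L$ and record them smoothly at resolution $s$, the deletion costs about $L/s^p$ in the $p$th power of the norm. So for constant cost we can cover all scales from $s$ to $s^p$, and $O(\log\log n)$ such ranges suffice.

The lower bound uses a hierarchy of intervals. We prove a Poincaré inequality that bounds the total effect of swapping adjacent intervals, at all levels together, by the effect of moving single characters and of rotating intervals. For a function of $r$ characters, a swap looks like a rotation except where the hierarchy separates those characters, and this happens fewer than $r$ times. For $p>2$ we concatenate many copies of the construction. We then show that any embedding is nearly additive on a suitable random set of copies, where Rosenthal's inequality reduces the problem to second moments.

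**Applications.** Section 4.1 treats permutations of unbounded length, for $1<p\le2$. Given a positive non-increasing function $w$, a Lipschitz map into $\ell_p$ can keep all pairs at edit distance $d$ at distance $\Omega((d\,w(d))^{1/p})$ if and only if $\sum_j w(2^{2^j})<\infty$. In Hilbert space, for example, the rate $\sqrt{d/(\log\log d)^{1+\varepsilon}}$ is attainable for every $\varepsilon>0$, and $\sqrt{d/\log\log d}$ is not.

Section 4.2 records the consequences for the other string families of [6]. Section 4.3 applies the smoothing idea to arbitrary strings of length $n$ and obtains Euclidean distortion $\sqrt n\cdot2^{O((\log\log n)^2)}$. The best earlier bound we know is $\sqrt n\cdot 2^{O(\sqrt{\log n\log\log n})}$, obtained by taking the square root of the Ostrovsky–Rabani embedding [15]. The factor $\sqrt n$ is necessary even for binary strings, which contain a cube of dimension $\Omega(n)$ [3].

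### 1.2 Related work

Andoni and Krauthgamer [2] proved that the Ulam metric requires distortion $\Omega(\log n/\log\log n)$ in $\ell_1$ and in squared $\ell_2$. That bound does not transfer to $\ell_2$, where squared distances may grow quadratically. We do borrow two ideas from this line of work. A hierarchy of cyclic shifts is used in [2]. Charging low-degree terms to shifts and high-degree terms to noise goes back to Khot and Naor [12].

Andoni, Indyk and Krauthgamer [1] embedded the Ulam metric with constant distortion into an iterated product space. Charikar, Geri, Kim and Kuszmaul [5] gave another $O(\log n)$ embedding, into Hamming space. Chierichetti et al. [7] studied hashing for the associated similarity. Our contraction proof uses a common-witness argument familiar from sortedness testing [10].

Our use of random subsets for $p>2$ is inspired by the linear and metric $X_p$ inequalities [11, 13]. Convergence tests for compression were proved for trees and several classes of groups by Tessera [18].

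For arbitrary strings, a recent preprint [14] shows that the $\ell_1$ bound of [15] is optimal up to the constant in the exponent. The improvement in Section 4.3 therefore could not have come from a better bound on $\ell_1$ distortion.

### 1.3 Notation

Logarithms are to base 2, and implicit constants depend only on $p$. We write $P^{-1}(a)$ for the position of a character $a$ in a permutation $P$, and $\mathrm{LCS}$ for the length of a longest common subsequence. If $|x|\ge|y|$, then
$$|x|-\mathrm{LCS}(x,y)\le \mathrm{ED}(x,y)\le2\big(|x|-\mathrm{LCS}(x,y)\big).\tag{1.1}$$
Appending a common suffix to two strings does not change their edit distance.

## 2 Embedding the Ulam metric

**Theorem 2.1.** *For every fixed $1<p<\infty$, the Ulam metric of dimension $n$ embeds into $\ell_p$ with distortion $O(n^{1-1/q}(\log\log n)^{1/q})$.*

Finite subsets of $\ell_2$ embed isometrically into $\ell_p$, so we assume $1<p\le2$. The alphabet is finite in this theorem, but the construction below applies to permutations of any length over any countable alphabet.

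Let $s_0=1$, and let $s_{j+1}$ be the least power of two exceeding $s_j^p$. Then
$$2s_j\le s_{j+1}\le2s_j^p\qquad\text{and}\qquad s_{j+1}\ge2^{p^j}.$$
For an integer $r$, define a vector $g_j(r)$, indexed by the integers $z$ with $|z|\le4s_{j+1}/s_j$, by
$$g_j(r)_z=\max\{0,\;1-|4r/s_j-z|\}.$$
The following properties are immediate.

- **(a)** $\|g_j(r)\|_1\le1$, and $g_j(r)=0$ when $|r|\ge2s_{j+1}$.
- **(b)** $\|g_j(r+1)-g_j(r)\|_1\le8/s_j$.
- **(c)** If $|r|\le s_{j+1}$, then $g_j(r)$ has at most two nonzero entries and they sum to 1. Hence $\|g_j(r)\|_p^p\ge1/2$.
- **(d)** If $|r-r'|\ge s_j/2$, then $g_j(r)$ and $g_j(r')$ have disjoint supports.

To avoid boundary effects, place fixed, distinct *sentinels* at positions $0,-1,-2,\dots$ of every permutation. The vector $f_j(P)$ has one block for each ordered pair $(a,b)$, where $a\in\Sigma$ and $b$ is a character or a sentinel. We allow $b=a$. The block is
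$$f_j(P)_{a,b}=s_{j+1}^{-1/p}\;g_j\big(P^{-1}(b)-P^{-1}(a)\big)$$
if both $a$ and $b$ occur in $P$, and is zero otherwise.

**Lemma 2.2 (Expansion).** *For all $j$ and all permutations $P,Q$,*
$$\|f_j(P)-f_j(Q)\|_p\le O(1)\cdot \mathrm{ED}(P,Q).$$

*Proof.* We can pass from $P$ to $Q$ through permutations by deleting down to a longest common subsequence and then inserting. This takes at most $2\,\mathrm{ED}(P,Q)$ steps. It therefore suffices to treat the deletion of one character $c$ from $P$. Write $L=s_{j+1}$.

By (a), at most $8L$ nonzero blocks involve $c$, and each contributes at most $1/L$ to the $p$th power of the norm. Any other block changes only if $a$ and $b$ lie on opposite sides of $c$, within distance $2L$ of it. There are at most $8L^2$ such ordered pairs, and each of their offsets changes by one. By (b),
$$\|f_j(P)-f_j(Q)\|_p^p\le8+8L^2\cdot\frac1L\Big(\frac8{s_j}\Big)^p\le1032.\qquad\square$$

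**Lemma 2.3 (Contraction).** *Let $P,Q$ be permutations with $d=\mathrm{ED}(P,Q)$, and suppose $s_k\ge2d$. Then*
$$\sum_{j=0}^k\|f_j(P)-f_j(Q)\|_p^p\ge d/8.$$

*Proof.* Assume $|P|\ge|Q|$. For a symbol $b$ occurring in both strings, let $\delta(b)=Q^{-1}(b)-P^{-1}(b)$. Sentinels have $\delta=0$.

The *$j$-window* of a character $a$ of $P$ consists of the symbols, including sentinels, within distance $s_{j+1}$ of $a$ in $P$. A symbol $b$ in this window is a *$j$-witness* for $a$ if $a$ and $b$ both occur in $Q$ and $|\delta(a)-\delta(b)|<s_j/2$. By (c) and (d), if $b$ is in the window but is not a witness, then the block $(a,b)$ contributes at least $1/(2s_{j+1})$ to $\|f_j(P)-f_j(Q)\|_p^p$.

Call $a$ *bad* if, for some $j\le k$, its $j$-window contains at least $s_{j+1}/2$ non-witnesses. Otherwise call it *good*. Each bad character contributes at least $1/4$ to the sum in the lemma, and different characters use different blocks. Every character missing from $Q$ is bad.

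We claim that the good characters appear in the same order in $P$ and $Q$. Let $a,a'$ be good, with $r=P^{-1}(a')-P^{-1}(a)>0$. It suffices to show that $|\delta(a)-\delta(a')|<r$.

Suppose first that $s_j\le r\le s_{j+1}$ for some $j\le k$. The $s_{j+1}+1$ consecutive symbols ending at $a'$ lie in both $j$-windows. One of them must be a witness for both characters, so $|\delta(a)-\delta(a')|<s_j\le r$.

Otherwise $r>s_{k+1}$. An optimal edit sequence deletes or substitutes at most $d$ characters of $P$, and every other symbol $b$ has $|\delta(b)|\le d$. The character $a$ has more than $s_{k+1}/2\ge d$ witnesses at level $k$, so one of them satisfies this bound. Thus $|\delta(a)|<s_k/2+d\le s_k$. The same holds for $a'$, and hence $|\delta(a)-\delta(a')|<2s_k<r$.

The good characters therefore form a common subsequence. By (1.1), at least $d/2$ characters are bad. $\square$

*Proof of Theorem 2.1.* Let $k$ be least with $s_k\ge2n$, so that $k=O(\log\log n)$. Set $f=\bigoplus_{j=0}^kf_j$. For $d=\mathrm{ED}(P,Q)\le n$, the two lemmas give
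$$\frac{d}{8n^{1-1/p}}\le(d/8)^{1/p}\le\|f(P)-f(Q)\|_p\le O(k^{1/p})\,d.\qquad\square$$

## 3 A matching lower bound

**Theorem 3.1.** *For every fixed $1<p<\infty$, every embedding of the Ulam metric of dimension $n$ into $\ell_p$ has distortion $\Omega(n^{1-1/q}(\log\log n)^{1/q})$. This holds already when $|\Sigma|=n$.*

We first prove an inequality for real-valued functions. We then apply it to $p\le2$ and to $p>2$ in turn.

### 3.1 A Poincaré inequality

Let $L_0=16$ and $L_{j+1}=L_j^4$. Fix $k\ge1$ and a multiple $m$ of $L_k$. Let $x=(x_1,\dots,x_m)$ be uniform in $\Omega=[0,m)^m$. Let $\pi(x)$ be the permutation that lists the characters $a\in\{1,\dots,m\}$ in increasing order of $x_a$. Ties have probability zero and are broken arbitrarily.

For $0\le j\le k$, a *cell* of level $j$ is an interval $[iL_j,(i+1)L_j)\subseteq[0,m)$ with $i$ an integer. The *children* of a cell of level $j+1$ are the cells of level $j$ inside it. For $0\le j<k$, a *twin* of level $j$ is an interval $[2iL_j,(2i+2)L_j)\subseteq[0,m)$. It consists of two adjacent children of one cell.

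We use three kinds of moves.

- **Resampling.** The point $x^a$ is obtained from $x$ by drawing $x_a$ afresh.
- **Rotation.** For a cell $C$ of positive level, $\rho_C$ translates each child of $C$ onto the next, and the last child onto the first.
- **Swap.** For a twin $I$, $\tau_I$ exchanges the two halves of $I$ by translation.

The maps $\rho_C$ and $\tau_I$ fix all other points of $[0,m)$. They act on $\Omega$ coordinate by coordinate and preserve its measure.

Let $T_j$ be the product of all swaps of level $j$, and let $J$ be uniform in $\{0,\dots,k-1\}$ and independent of $x$. Define a finite measure $\nu$ on $\Omega\times\Omega$ by
$$\int\psi\,d\nu=4\sum_a\mathbb E\,\psi(x,x^a)+2\sum_C\mathbb E\,\psi(x,\rho_Cx).$$

**Proposition 3.2.** *Every real-valued $h\in L_2(\Omega)$ satisfies*
$$k\,\mathbb E\big(h(x)-h(T_Jx)\big)^2\;\le\;\sum_I\mathbb E\big(h(x)-h(\tau_Ix)\big)^2\;\le\;\int\big(h(x)-h(y)\big)^2d\nu(x,y),$$
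*where $I$ ranges over the twins of all levels.*

*Proof.* The first inequality is Enflo's argument. The swaps of one level act on $L_2(\Omega)$ as commuting orthogonal involutions. On a joint eigenspace with eigenvalues $\varepsilon_I=\pm1$, we have $(1-\prod_I\varepsilon_I)^2\le\sum_I(1-\varepsilon_I)^2$. Sum over eigenspaces and then over levels.

For the second inequality, let $E_a$ average over $x_a$. Take the orthogonal Efron–Stein decomposition [8]
$$h=\sum_{S\subseteq\{1,\dots,m\}}h_S,\qquad h_S=\prod_{a\in S}(\mathrm{Id}-E_a)\prod_{a\notin S}E_a\,h.$$
Composition with a swap or a rotation commutes with every $E_a$. Moreover,
$$\sum_a\mathbb E\big(h(x)-h(x^a)\big)^2=2\sum_S|S|\,\mathbb E h_S^2.$$
Both sides of the desired inequality therefore split as sums over $S$. We may assume that $h=h_S$, so that $h$ depends only on $(x_a)_{a\in S}$.

Call an interval *occupied* if it contains some $x_a$ with $a\in S$. Let $N_C$ be the number of occupied children of $C$. The sum $\sum_C(N_C-1)_+$ telescopes to the number of occupied cells of level $0$ minus the number of level $k$. Hence
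$$\sum_C(N_C-1)_+\le|S|.\tag{3.1}$$

Fix $C$, and consider the twins $I$ formed by its children. We split their total contribution according to the value of $N_C$.

If $N_C=0$, none of these swaps changes $h$.

If $N_C=1$, exactly one of them moves $(x_a)_{a\in S}$. On these coordinates it agrees with $\rho_C$ or with $\rho_C^{-1}$. This event therefore contributes at most
$$\mathbb E\big(h(x)-h(\rho_Cx)\big)^2+\mathbb E\big(h(x)-h(\rho_C^{-1}x)\big)^2=2\,\mathbb E\big(h(x)-h(\rho_Cx)\big)^2.$$

Finally, let $A_I$ be the event that $N_C\ge2$ and $I$ is occupied. This event is invariant under $\tau_I$, so
$$\mathbb E\big[\mathbf 1_{A_I}(h(x)-h(\tau_Ix))^2\big]\le4\,\mathbb E[\mathbf 1_{A_I}h^2].$$
Since $\sum_I\mathbf 1_{A_I}\le2(N_C-1)_+$, the event $N_C\ge2$ contributes at most $8\,\mathbb E[(N_C-1)_+h^2]$.

Now sum over $C$. The events $N_C=1$ give at most the rotation term of the integral. By (3.1), the events $N_C\ge2$ give at most $8|S|\,\mathbb Eh^2$, which is the resampling term. $\square$

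**Lemma 3.3 (Distances).** *The moves satisfy the following bounds.*

1. $\int\mathrm{ED}(\pi(x),\pi(y))^2\,d\nu\le17m$.
2. *For each twin $I$ of level $j$, with probability at least $1/2$ we have $L_j/2\le\mathrm{ED}(\pi(x),\pi(\tau_Ix))\le3L_j$.*
3. $\mathbb E\big[m-\mathrm{LCS}(\pi(x),\pi(T_Jx))\big]\ge m/8$.

*Proof.* The number of points $x_a$ in a cell of level $j$ has mean $L_j$ and variance at most $L_j$.

Resampling costs at most 2 edits. Rotating a cell of level $j+1$ costs at most twice the number of points in its last child, so the expected squared cost is at most $8L_j^2$. The integral is therefore at most
$$16m+2\sum_{j<k}\frac m{L_{j+1}}\cdot8L_j^2\le17m.$$

Let the halves of a twin $I$ of level $j$ contain $N'$ and $N''$ points. By Chebyshev's inequality, both numbers lie in $[L_j/2,3L_j/2]$ with probability at least $1-8/L_j\ge1/2$. The swap costs at most $2\min\{N',N''\}$ edits. It also reverses the order of the two groups of characters, so every common subsequence omits at least $\min\{N',N''\}$ of them. This proves part 2.

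Under $T_j$ the same omission occurs in each of the $m/(2L_j)$ twins, and its expectation is at least $L_j/4$ per twin. This proves part 3. $\square$

### 3.2 The case 1 < p ≤ 2

Let $f$ be a 1-Lipschitz map from the permutations of $\{1,\dots,m\}$ into $\ell_p$. Schoenberg's theorem [17] states that, for $p\le2$, the metric $\|u-v\|_p^{p/2}$ embeds isometrically into Hilbert space. So there is a map $H$ into $\ell_2$ with
$$\|H(P)-H(Q)\|_2^2=\|f(P)-f(Q)\|_p^p\le\mathrm{ED}(P,Q)^p\le\mathrm{ED}(P,Q)^2.$$
Apply Proposition 3.2 to every coordinate of $H\circ\pi$, sum, and use Lemma 3.3(1). This gives
$$k\,\mathbb E\|f(\pi(x))-f(\pi(T_Jx))\|_p^p\le\sum_I\mathbb E\|f(\pi(x))-f(\pi(\tau_Ix))\|_p^p\le17m.\tag{3.2}$$

Suppose that $f$ contracts distances by at most a factor $D$. By Lemma 3.3(3) and Jensen's inequality, the left side of (3.2) is at least $k\,(m/(8D))^p$. Thus $D=\Omega(m^{1-1/p}k^{1/p})$.

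Given a large $n$, take the largest $k$ with $L_k\le n$, and let $m$ be the largest multiple of $L_k$ not exceeding $n$. Then $k=\Theta(\log\log n)$ and $m\ge n/2$. Appending a fixed suffix places our permutations in $\mathcal P_n$. This proves Theorem 3.1 for $p\le2$.

### 3.3 The case p > 2

For an $\ell_p$-valued random variable $Y$, write $\|Y\|=(\mathbb E\|Y\|_p^p)^{1/p}$. We use two classical inequalities.

Rosenthal's inequality [16] states that independent real random variables $\xi_i$ with mean zero satisfy
$$\mathbb E\Big|\sum_i\xi_i\Big|^p\le O(1)\Big[\Big(\sum_i\mathbb E\xi_i^2\Big)^{p/2}+\sum_i\mathbb E|\xi_i|^p\Big].\tag{3.3}$$

Burkholder's inequality [4] states that, for real martingale differences $d_i$, the $L_p$ norms of $\sum_i d_i$ and $(\sum_i d_i^2)^{1/2}$ agree up to factors depending only on $p$. Apply it in each coordinate, and use $p\ge2$ and Minkowski's inequality in $L_{p/2}$. For $\ell_p$-valued martingale differences this gives
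$$\Omega(1)\Big(\sum_i\|d_i\|^p\Big)^{1/p}\le\Big\|\sum_id_i\Big\|\le O(1)\Big(\sum_i\|d_i\|^2\Big)^{1/2}.\tag{3.4}$$

For a function $F$ of independent variables, let $E_A$ average over the variables indexed by $A$, and let $\Delta_i=\mathrm{Id}-E_{\{i\}}$. Averaging one variable at a time writes $F-E_AF$ as a sum of martingale differences, each of which is an average of some $\Delta_iF$. Hence
$$\|F-E_AF\|^2\le O(1)\sum_{i\in A}\|\Delta_iF\|^2.\tag{3.5}$$

The next lemma finds a random set of variables on which $F$ is nearly additive.

**Lemma 3.4 (Linearization).** *Let $k\ge2$ be an integer, $u=\lceil k^{p/2}\rceil$ and $N=k^{2u}$. Let $F$ be a bounded $\ell_p$-valued function of $N$ independent variables, with $\|\Delta_iF\|\le\beta$ for all $i$. Then there are a divisor $M\ge k^u$ of $N$ and a random pair of disjoint sets $A,S\subseteq\{1,\dots,N\}$, with $S$ uniform among sets of size $M$, such that*
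$$R_{A,S}=F-E_{A\cup S}F-\sum_{i\in S}\Delta_iE_{(A\cup S)\setminus\{i\}}F$$
*satisfies $\mathbb E_{A,S}\|R_{A,S}\|^2=O(\beta^2M/k)$.*

*Proof.* Choose a uniform index $i$ and a uniform ordering of the other indices. For $0\le l\le u$, let $A_l$ consist of the first $\sum_{r=0}^{l-1}(k^{u+r}-1)$ indices in this ordering. This number is less than $2k^{u+l-1}\le N$.

In reverse order, the functions $(E_{A_l}-E_{A_{l+1}})\Delta_iF$ are martingale differences, and their sum has norm at most $2\beta$. By (3.4), the $p$th powers of their norms sum to $O(\beta^p)$. Average over the random choices and apply Jensen's inequality. Some fixed $l<u$ then satisfies
$$\mathbb E\,\|(E_{A_l}-E_{A_{l+1}})\Delta_iF\|^2=O(\beta^2u^{-2/p})=O(\beta^2/k).\tag{3.6}$$

Set $A=A_l$ and $S=(A_{l+1}\setminus A_l)\cup\{i\}$. Then $M=|S|=k^{u+l}$ and $|A|\le2M/k$. Given $(A,S)$, the index $i$ is uniform in $S$. Let
$$W=E_AF-\sum_{j\in S}\Delta_jE_{(A\cup S)\setminus\{j\}}F.$$
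Then $E_SW=E_{A\cup S}F$, and for every $j\in S$,
$$\Delta_jW=\big(E_A-E_{(A\cup S)\setminus\{j\}}\big)\Delta_jF.$$
By (3.5) and (3.6), $\mathbb E_{A,S}\|W-E_SW\|^2=O(\beta^2M/k)$. Also by (3.5), $\|F-E_AF\|^2=O(\beta^2|A|)=O(\beta^2M/k)$. Since $R_{A,S}=(F-E_AF)+(W-E_SW)$, the lemma follows. $\square$

*Proof of Theorem 3.1 for $p>2$.* Let $n$ be large in terms of $p$. Take the largest $k$ with $L_k\le\sqrt n$, so that $k=\Theta(\log\log n)$. Define $u$ and $N$ as in Lemma 3.4. Since $\log N$ is polynomial in $\log\log n$, we have $N\le\sqrt n$. Let $m$ be the largest multiple of $L_k$ with $Nm\le n$. Then $Nm\ge n/2$.

For $z=(z_1,\dots,z_N)\in\Omega^N$, let $\Pi(z)\in\mathcal P_n$ be the concatenation of $\pi(z_1),\dots,\pi(z_N)$, written over disjoint alphabets, followed by a fixed suffix. Let $f:\mathcal P_n\to\ell_p$ be 1-Lipschitz and contract by at most $D$. Put $F=f\circ\Pi$.

Let $z$ be uniform. Changing one of the $m$ real coordinates of $z_i$ moves $F$ by at most 2. Applying (3.5) to these coordinates gives $\|\Delta_iF\|\le\beta$ with $\beta=O(\sqrt m)$.

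Let $z_i'=T_{J_i}z_i$, where the $J_i$ are independent copies of $J$. Each $T_j$ is a measure-preserving involution, so the pairs $(z_i,z_i')$ are independent and each has the same law as $(z_i',z_i)$. Write $z^S$ for the point that equals $z'$ on $S$ and $z$ elsewhere.

*Step 1: changing the blocks in $S$.* Fix an outcome $(A,S)$ of Lemma 3.4. Let $v$ denote the variables outside $A\cup S$. For $i\in S$, the function $G_i=E_{(A\cup S)\setminus\{i\}}F$ depends only on $(z_i,v)$. Put $\xi_i=G_i(z_i,v)-G_i(z_i',v)$. Then
$$F(z)-F(z^S)=\sum_{i\in S}\xi_i+R_{A,S}(z)-R_{A,S}(z^S).\tag{3.7}$$
We have $\|\xi_i\|\le2\|\Delta_iG_i\|\le2\beta$. Given $v$, the $\xi_i$ are independent with mean zero.

For a coordinate $t$ of $\ell_p$, let $V_i(t,v)=\mathbb E[\xi_{i,t}^2\mid v]$. Apply (3.3) for each $(t,v)$, sum over $t$, and average over $v$. The triangle inequality in $L_{p/2}$ then gives
$$\Big\|\sum_{i\in S}\xi_i\Big\|^2\le O(1)\sum_{i\in S}\|V_i\|_{p/2}+O(M^{2/p}\beta^2),\tag{3.8}$$
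where $\|V_i\|_{p/2}=(\sum_t\mathbb E_vV_i(t,v)^{p/2})^{2/p}$.

Apply Proposition 3.2 to each real function $G_{i,t}(\cdot,v)$, and then use Minkowski's integral inequality:
$$\|V_i\|_{p/2}\le\frac1k\int\Big(\mathbb E_v\|G_i(x,v)-G_i(y,v)\|_p^p\Big)^{2/p}d\nu(x,y).$$
The function $G_i$ is an average of $F$ over other blocks, so $\|G_i(x,v)-G_i(y,v)\|_p\le\mathrm{ED}(\pi(x),\pi(y))$. Lemma 3.3(1) now gives $\|V_i\|_{p/2}\le17m/k$.

For large $n$ we have $u(1-2/p)\ge1$, and hence $M^{2/p}\le M/k$. So (3.8) is $O(Mm/k)$. Since $z^S$ has the same law as $z$, equation (3.7) and Lemma 3.4 yield
$$\mathbb E_S\|F(z)-F(z^S)\|^2=O(Mm/k).\tag{3.9}$$

*Step 2: changing all blocks.* Average (3.9) over a uniform partition of $\{1,\dots,N\}$ into sets of size $M$. Some partition $S_1,\dots,S_{N/M}$ satisfies
$$\sum_b\|F(z)-F(z^{S_b})\|^2=O(Nm/k).$$
Choose independent uniform signs $\varepsilon_b$. Let $z(\varepsilon)$ equal $z'$ on the sets $S_b$ with $\varepsilon_b=-1$, and $z$ on the others.

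The pair $(z(\varepsilon),z(-\varepsilon))$ has the law of $(z,z')$. Flipping only $\varepsilon_b$ produces a pair with the law of $(z,z^{S_b})$. Applying (3.5) to the signs, we obtain
$$\|F(z)-F(z')\|^2\le4\,\|F(z(\varepsilon))-\mathbb E_\varepsilon F(z(\varepsilon))\|^2=O(Nm/k).$$

On the other hand, the blocks use disjoint alphabets, so Lemma 3.3(3) and (1.1) give $\mathbb E\,\mathrm{ED}(\Pi(z),\Pi(z'))\ge Nm/8$. Thus $\|F(z)-F(z')\|\ge Nm/(8D)$. We conclude that
$$D=\Omega(\sqrt{Nmk})=\Omega(\sqrt{n\log\log n}).\qquad\square$$

## 4 Applications

### 4.1 Embedding permutations of unbounded length

Let $\mathcal P_*$ be the set of all finite permutations over a countably infinite alphabet.

**Theorem 4.1.** *Fix $1<p\le2$ and a non-increasing function $w:[1,\infty)\to(0,\infty)$. The following are equivalent.*

1. *There are $c>0$ and a 1-Lipschitz map $f:\mathcal P_*\to\ell_p$ such that $\|f(P)-f(Q)\|_p^p\ge c\,d\,w(d)$ whenever $d=\mathrm{ED}(P,Q)\ge1$.*
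2. $\sum_{j\ge0}w(2^{2^j})<\infty$.

*Proof.* By monotonicity, for every $b>1$ the series $\sum_jw(2^{b^j})$ converges exactly when $\int_0^\infty w(2^{2^t})\,dt$ does. So condition 2 does not depend on the base of the inner exponent.

Assume condition 2. Put $\lambda_0=\lambda_1=w(1)$ and $\lambda_j=w(s_{j-2})$ for $j\ge2$. Then $\sum_j\lambda_j<\infty$. Every $f_j$ vanishes on the empty string, so by Lemma 2.2 the map $f=\bigoplus_j\lambda_j^{1/p}f_j$ takes values in $\ell_p$ and is Lipschitz.

Given $d$, let $k$ be least with $s_k\ge2d$. For $2\le j\le k$ we have $s_{j-2}\le s_{j-1}/2<d$. Hence $\lambda_j\ge w(d)$ for all $j\le k$. Lemma 2.3 gives condition 1 after rescaling.

Conversely, assume condition 1. By Lemma 3.3(2), each twin of level $j$ contributes at least $cL_jw(3L_j)/4$ to the middle expression in (3.2). There are $m/(2L_j)$ such twins, so
$$\frac{cm}8\sum_{j<k}w(3L_j)\le17m.$$
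This holds for every $k$. Since $3L_j\le2^{4^{j+2}}$, condition 2 follows. $\square$

### 4.2 Embedding non-repetitive and bounded-occurrence strings

A string is *$t$-non-repetitive* if its substrings of length $t$ are distinct. It has *$t$-bounded occurrence* if no character appears more than $t$ times. The length-$n$ strings of either kind embed with distortion $O(t)$ into an Ulam metric of dimension at most $n$ [6, Theorems 3.1 and 3.2]. Both families contain $\mathcal P_n$. Theorems 2.1 and 3.1 therefore give the following.

**Corollary 4.2.** *Fix $1<p<\infty$. Over a finite alphabet, both families embed into $\ell_p$ with distortion $O(t\,n^{1-1/q}(\log\log n)^{1/q})$. For fixed $t$ and $|\Sigma|\ge n$, this is optimal up to a constant factor.*

### 4.3 Embedding arbitrary strings

**Theorem 4.3.** *For every finite alphabet $\Sigma$, the metric $(\Sigma^n,\mathrm{ED})$ embeds into $\ell_2$ with distortion $\sqrt n\cdot2^{O((\log\log n)^2)}$. The implicit constant is absolute.*

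Following Ostrovsky and Rabani [15], we represent each block of a string by a collection of shifted substrings, embedded recursively. The new ingredient is to weight the shifts smoothly and combine them in Hilbert space. As in Section 2, one step of the recursion can then nearly square the length.

For strings of equal length, put $d(x,y)=|x|-\mathrm{LCS}(x,y)$. This is the shortest-path metric of the graph in which a step deletes one character and inserts one. By (1.1), it is within a factor 2 of $\mathrm{ED}$. Call a map $g$ from $\Sigma^n$ into Hilbert space an *$(\eta,\Lambda)$-map* if
$$d(x,y)-\eta n\le\|g(x)-g(y)\|_2^2\le\Lambda\,d(x,y)^2\qquad\text{for all }x,y.$$

**Lemma 4.4.** *Let $1/\eta$, $L$ and $n$ be powers of two with $1\le1/\eta\le L\le n\le\eta L^2$, and let $\Lambda\ge1$. If $\Sigma^L$ has an $(\eta,\Lambda)$-map, then $\Sigma^n$ has a $(4\eta,\,224\Lambda\log^2(2n))$-map.*

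*Proof.* Let $g$ be the given map. Its domain is finite, so we may take its range to be finite-dimensional. Extend each $x\in\Sigma^n$ on the right by copies of a fixed character. For $0\le b<n/L$ and $i\ge0$, let $x_{b,i}$ be the substring of length $L$ starting at position $bL+i+1$.

Let $s$ range over the powers of two in $[\eta L,L]$. For each $s$, define
$$\omega_i=\sqrt{\tfrac2{s+1}}\;\sin\tfrac{\pi(i+1)}{s+1}\qquad(0\le i<s),$$
and set $\omega_i=0$ for other integers $i$. Then
$$\sum_i\omega_i^2=1,\qquad\sum_i(\omega_i-\omega_{i-1})^2=2-2\cos\tfrac\pi{s+1}\le\frac{10}{s^2}.$$

For $v\in\Sigma^L$, let $\phi_v$ be the square root of a spherical Gaussian density centered at $g(v)$. Choose the variance so that, in $L_2$,
$$\langle\phi_v,\phi_{v'}\rangle=\exp\Big(-\frac{\ln(2s)}s\,\|g(v)-g(v')\|_2^2\Big).$$
Define
$$\Phi_{b,s}(x)=\Big(\sum_i\omega_i^2\,\phi_{x_{b,i}}^2\Big)^{1/2},\qquad G(x)=\bigoplus_{b,s}\sqrt{8s}\;\Phi_{b,s}(x).$$
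Each $\Phi_{b,s}(x)$ is a unit vector in $L_2$. Pointwise, it is the Euclidean norm of the sequence $(\omega_i\phi_{x_{b,i}})_i$.

*Expansion.* It suffices to treat $d(x,y)=1$. After exchanging $x$ and $y$ if necessary, there are positions $\alpha\le\alpha'$ such that $y[t]=x[t]$ outside $[\alpha,\alpha']$ and $y[t]=x[t+1]$ on $[\alpha,\alpha')$. In particular, $d(x_{b,i},y_{b,i})\le1$ for all $b,i$.

At most four of the intervals $[bL+1,bL+2L]$ contain $\alpha$ or $\alpha'$. For these $b$, the pointwise triangle inequality gives
$$\|\Phi_{b,s}(x)-\Phi_{b,s}(y)\|_2^2\le\sum_i\omega_i^2\|\phi_{x_{b,i}}-\phi_{y_{b,i}}\|_2^2\le\frac{2\Lambda\ln(2s)}s.$$
For every other $b$, either $y_{b,i}=x_{b,i}$ for all $0\le i<L$, or $y_{b,i}=x_{b,i+1}$ for all $0\le i<L$. The first case contributes nothing. In the second, the pointwise triangle inequality gives
$$\|\Phi_{b,s}(x)-\Phi_{b,s}(y)\|_2^2\le\sum_i(\omega_i-\omega_{i-1})^2\le\frac{10}{s^2}.$$
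Summing over $b$ and $s$,
$$\|G(x)-G(y)\|_2^2\le64\Lambda\log^2(2n)+\frac nL\cdot\frac{160}{\eta L}\le224\Lambda\log^2(2n).$$

*Contraction.* Let $d_b=d(x_{b,0},y_{b,0})$, and suppose $d_b\ge4\eta L$. One of our scales $s$ satisfies $4s\le d_b<8s$. Since $d(x_{b,0},x_{b,i})\le i$, and likewise for $y$, all $0\le i,i'<s$ satisfy
$$\|g(x_{b,i})-g(y_{b,i'})\|_2^2\ge d_b-2s-\eta L\ge s.$$
Pointwise we have $\Phi_{b,s}(x)\le\sum_i\omega_i\phi_{x_{b,i}}$, and $(\sum_i\omega_i)^2\le s$. Hence
$$\langle\Phi_{b,s}(x),\Phi_{b,s}(y)\rangle\le s\,e^{-\ln(2s)}=1/2.$$
So block $b$ contributes at least $8s>d_b$ to $\|G(x)-G(y)\|_2^2$. It follows that
$$\|G(x)-G(y)\|_2^2\ge\sum_b(d_b-4\eta L)\ge d(x,y)-4\eta n.\qquad\square$$

*Proof of Theorem 4.3.* By padding, assume that $n\ge4$ is a power of two. Let $h=\lceil\log\log n\rceil$. Fix $\eta\in\{1/2,1/4,\dots,1/(2n)\}$, and put
$$\eta_0=4^{-h}\eta,\qquad n_j=\min\{n,\;2^{2^j}/\eta_0\}.$$
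Then $n_h=n$. Whenever $n_j<n$, we have $1/\eta_0\le n_j\le n_{j+1}\le\eta_0n_j^2$.

Sending the strings of length $n_0$ to orthogonal vectors of squared length $n_0/2$ gives an $(\eta_0,2/\eta_0)$-map. Apply Lemma 4.4 to pass from length $n_j$ to length $n_{j+1}$, with error parameter $4^j\eta_0$, until the length is $n$. We obtain an $(\eta,\Gamma/\eta)$-map $g_\eta$ on $\Sigma^n$, where
$$\Gamma=2\big(896\log^2(2n)\big)^h=2^{O((\log\log n)^2)}.$$

Let $f=\bigoplus_\eta\sqrt\eta\,g_\eta$. Given $d=d(x,y)\ge1$, choose $\eta$ with $d/4<\eta n\le d/2$. Then
$$\frac{d^2}{8n}\le\eta(d-\eta n)\le\|f(x)-f(y)\|_2^2\le\Gamma\log(2n)\,d^2.\qquad\square$$

We do not know whether the factor $2^{O((\log\log n)^2)}$ in Theorem 4.3 can be made polylogarithmic.
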